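\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\CC{\mathcal{C}}
\def\SC{\mathcal{S}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\vol{\operatorname{vol}}
\def\tr{\operatorname{tr}}

\title{How many convex forms are SOS-convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre asked how large the class of SOS-convex polynomials is among convex polynomials. We answer this question for forms, in terms of volume. Let $D$ be the dimension of the space of forms of degree $2d$ in $n$ variables. Either all convex forms in this space are SOS-convex, or the proportion of SOS-convex ones is at most $e^{-cD}$, with $c>0$ an absolute constant. For each fixed $n\geq3$ this is the exact order of the exponent, and for large $d$ it does not change if the degree of the certificate is multiplied by any constant. Earlier estimates needed many variables, and worked by showing that most convex forms are not sums of squares. That route is closed in small dimension. As the degree grows, almost every convex form in at most five variables is a sum of squares, whereas in eleven or more variables almost none is.
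\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
A polynomial $f$ is {\it SOS-convex} if $\nabla^2f=LL^T$ for a matrix polynomial $L$ (Helton and Nie \cite{HN}). Lasserre \cite{La} showed that the moment approach handles such polynomials perfectly. They satisfy Jensen's inequality for all normalized functionals that are nonnegative on squares, and one semidefinite program solves an optimization problem with SOS-convex data. How much of convex polynomial optimization this covers depends on the size of the class, and \cite{La} ends by asking for that size.

We follow Blekherman \cite{Bl1,Bl2} in working with forms, for which there is a canonical measure. The convex forms of degree $2d$ in $n$ variables with average $1$ on the unit sphere make up a convex body. Let $\rho(n,d)$ be the fraction of its volume occupied by SOS-convex forms, and let $D=\binom{n+2d-1}{2d}$.

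\subsection*{Background}
I. Ahmadi and Parrilo \cite{AP}, with Blekherman \cite{ABP} in one case, proved that $\rho(n,d)=1$ exactly in Hilbert's cases: $n\leq2$, $d=1$, or $(n,2d)=(3,4)$. An SOS-convex form is a sum of squares (SOS) \cite{HN}. Therefore Blekherman's lower bound for the volume of convex forms \cite{Bl2} and his upper bound for that of SOS forms \cite{Bl1} give
\begin{equation}\label{blek}
\rho(n,d)^{1/(D-1)}\,\leq\,C_d\,n^{(1-d)/2}.
\end{equation}
This is informative only if $n$ is large in terms of $d$. For fixed $n$ and growing degree we know of no earlier upper bound beyond $\rho<1$. Approximation theorems might even suggest that little is lost in high degree. Convex SOS are dense among nonnegative convex polynomials \cite{La2}, and roots of SOS-convex forms approximate every norm \cite{AKH}.

II. Convexity can also be certified with squares of higher degree. If the Hessian of a form $f$ is positive definite on the sphere, then $|x|^{2r}\nabla^2f$ is an SOS matrix for some $r$ \cite{AKH}. Matrix certificates with weights of higher degree also underlie the finite convergence theorem in \cite{La}. One would like to know whether a moderate increase in degree suffices for most convex forms.

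III. Being SOS is a much weaker property of a convex form. It fails for most convex forms of fixed degree $2d\geq4$ in many variables \cite{Bl2}, and Saunderson \cite{Sa} found an explicit example in $272$ variables. It holds for all convex quaternary quartics \cite{EK} and, by a recent preprint \cite{TS}, for all convex ternary sextics.

\subsection*{Contribution}
Concerning I, we prove that outside Hilbert's cases
\[e^{-C_nD}\,\leq\,\rho(n,d)\,\leq\,e^{-cD},\]
where $c>0$ depends on neither $n$ nor $d$ (Theorem \ref{main}). For ternary forms, for instance, the proportion is $e^{-\Theta(d^2)}$.

Concerning II, fix $n\geq3$ and $\lambda\geq1$. The proportion of convex forms whose Hessian has a certificate of degree $2\lambda d$ on the sphere is still $e^{-\Theta(D)}$ as $d\to\infty$ (Theorems \ref{upper} and \ref{lower}).

Concerning III, fix $n$ and let $d\to\infty$. The proportion of convex forms that are SOS tends to $1$ if $n\leq5$ and to $0$ if $n\geq11$ (Theorem \ref{sos}). So in few variables no comparison with SOS forms could prove the first two results.

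The main idea is to insert into an SOS-convex form many small defects, each of which preserves convexity and destroys the certificate. The final count is in the spirit of Kesten's pattern theorem \cite{Ke}. To gain a factor $e^{cD}$, the defects must have width $1/d$ on the sphere. But a convex form that is maximal at $y$ satisfies $f(x)\geq f(y)\langle x,y\rangle^{2d}$, so it has width at least of order $1/\sqrt d$. The defects are therefore nonconvex, and the given form has to absorb them everywhere on the sphere. The key Lemma \ref{flat} shows that it does so with probability bounded below.

\section{Notation, definitions and preliminary results}

Throughout, $n\geq3$, $d\geq2$ and $m=2d$. Let $\Sp\subset\R^n$ be the unit sphere, with uniform probability measure $\sigma$. Let $V$ be the space of forms of degree $m$, viewed as functions on $\Sp$. Then $V=E_0\oplus E_2\oplus\cdots\oplus E_m$, where $E_j$ is the space of spherical harmonics of degree $j$. Every even polynomial of degree at most $m$ defines an element of $V$, and $b:=|x|^m$ is the constant $1$. Put $V_0:=\{f\in V:\int f\,d\sigma=0\}$.

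We write $|\cdot|_2$ for the norm of $L^2(\sigma)$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $c,C>0$ never depend on $d$. They may depend on $n$ unless they are called absolute. Thus $D\asymp m^{n-1}$ and $\dim E_j\asymp(j+1)^{n-2}$.

Let $\CC$, $\SC$, $\Sigma\subset V$ be the cones of convex, SOS-convex and SOS forms. They are closed, as is the cone of SOS matrices of given size and bounded degree. For a cone $K\subset V$ put $K^1:=K\cap(b+V_0)$, so that $\rho(n,d)=\vol\SC^1/\vol\CC^1$. For $\lambda\geq1$ let
\[\SC_\lambda:=\{f\in V:\ \nabla^2f=LL^T\mbox{ on $\Sp$ for a matrix polynomial $L$ with }\deg L\leq\lambda d\}.\]
This is an $O(n)$-invariant convex cone, and $\SC\subset\SC_\lambda\subset\CC$.

\subsection{The normalized Hessian}
For $x\in\Sp$ define
\[B(x):=\frac{I-xx^T}{\sqrt m}+\frac{xx^T}{\sqrt{m(m-1)}},\qquad H_f(x):=B(x)\,\nabla^2f(x)\,B(x).\]
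Then $H_f$ is an even matrix polynomial of degree at most $m+2$, and $f$ is convex if and only if $H_f\succeq0$ on $\Sp$. In terms of derivatives on the sphere, Euler's identity gives
\begin{equation}\label{H}
H_f=fI+\frac1m\nabla^2_\Sp f+\frac{\sqrt{m-1}}m\left(x\,\nabla_\Sp f^T+\nabla_\Sp f\,x^T\right).
\end{equation}
In particular
\begin{equation}\label{trace}
H_b=I,\qquad x^TH_f\,x=f,\qquad \tr H_f=nf+\tfrac1m\Delta_\Sp f.
\end{equation}
Put $\langle f,g\rangle_H:=\int\tr(H_fH_g)\,d\sigma$. The $E_j$ are irreducible and pairwise nonisomorphic, so they are orthogonal for this and every other invariant inner product. For $g\in E_j$ with $j\geq2$,
\begin{equation}\label{norms}
\frac{j^2}{2nm}\,|g|_2\,\leq\,|g|_H\,\leq\,\frac1m\Big(\int\|\nabla^2g\|_F^2\,d\sigma\Big)^{1/2}\leq\,Cm\,|g|_2 .
\end{equation}
The first inequality follows from $j(j+n-2)g/m=n\,x^TH_gx-\tr H_g$. For the last, apply twice the bound $\int|\nabla p|^2d\sigma\leq k(2k+n)|p|_2^2$ for forms $p$ of degree $k$.

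\subsection{Log-concave random forms}
Log-concavity is preserved by linear maps and by conditioning on convex sets. We use the following facts; see \cite{BGVV} for the first two.

(L1) A nonnegative log-concave variable satisfies $\E\xi^k\leq k!\,(\E\xi)^k$ for all $k$. Hence $\P(\xi>t\,\E\xi)\leq2e^{-t/2}$.

(L2) A log-concave density on $\R^k$ with covariance $\Lambda$ is at most $C_k(\det\Lambda)^{-1/2}$.

(L3) A log-concave density on $\R^k$ is at most $e^k$ times its value at the mean (Fradelizi \cite{Fr}).

(L4) Let $Y$ be a centered log-concave vector in $\R^k$, $k\geq3$, and $G$ a centered Gaussian vector with the same covariance. Then $\E\|Y\|_*\leq C(\log k)^C\,\E\|G\|_*$ for every norm $\|\cdot\|_*$, with $C$ absolute. This is the theorem of Eldan and Lehec \cite{EL}, combined with the thin-shell bound of Klartag and Lehec \cite{KL}. It is needed only for Theorem \ref{sos}(a).

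\begin{lemma}\label{dilate}
Let $Y$ be a log-concave vector with mean $y_0$ in a space of dimension at most $k$. For every Borel set $A$ and $0<t\leq1$,
\[\P\big(Y\in y_0+t(A-y_0)\big)\,\geq\,(te^{t-1})^k\,\P(Y\in A).\]
\end{lemma}
\begin{proof}
We may take $y_0=0$ and work in the span of the support, where $Y$ has a density $\varphi$. By (L3), $\varphi(ty)\geq\varphi(y)^t\varphi(0)^{1-t}\geq e^{-k(1-t)}\varphi(y)$. Integrate over $A$.
\end{proof}

Call a random element of $\CC$ {\it balanced} if it is log-concave with mean $b$. By (L1), a balanced form satisfies
\begin{equation}\label{energy}
\E|f|_H^2\,\leq\,\int\E(\tr H_f)^2\,d\sigma\,\leq\,2n^2.
\end{equation}
For an invariant convex cone $K$ with $\SC\subset K\subset\CC$, define the probability measure
\[\mu_K(df):=Z(K)^{-1}\,e^{-D\int f\,d\sigma}\,1_K(f)\,df.\]
The normalizing constant $Z(K)$ equals $\vol K^1$ times a factor independent of $K$. Under $\mu_K$ the integral $\int f\,d\sigma$ has mean $1$, and $f/\int f\,d\sigma$ is uniform on $K^1$. By invariance, both $\mu_K$ and the uniform law on $K^1$ are balanced.

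\subsection{Gaussian estimates}
For symmetric matrices $A_i$, independent standard Gaussians $\gamma_i$ and an integer $p\geq1$, the noncommutative Khintchine inequality \cite{vH} states that
\begin{equation}\label{nck}
\E\tr\Big(\sum\gamma_iA_i\Big)^{2p}\,\leq\,(2p)^p\,\tr\Big(\sum A_i^2\Big)^p.
\end{equation}
Take a $\frac1{4m}$-net of points $x\in\Sp$ and a $\frac14$-net of vectors $v\in\Sp$. This can be done with at most $C^nm^{n-1}$ pairs $(x,v)$, where $C$ is absolute. By Bernstein's inequality on great circles, every symmetric matrix polynomial $M$ of degree at most $2m$ satisfies
\begin{equation}\label{net}
\sup\nolimits_\Sp\|M\|\,\leq\,4\max\nolimits_{(x,v)}|v^TM(x)v|.
\end{equation}
The next lemma uses a method of Gluskin \cite{Gl}.

\begin{lemma}\label{sidak}
Let $g\mapsto M_g$ be an injective, linear, $O(n)$-equivariant map from $V_0$ to symmetric $n\times n$ matrix polynomials on $\Sp$ of degree at most $2m$. Give $V_0$ the norm $(\int\|M_g\|_F^2d\sigma)^{1/2}$, and let $k=D-1$. Then, with $c$ absolute,
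\[\vol\{g:\ \sup\nolimits_\Sp\|M_g\|\leq1\}^{1/k}\,\geq\,c\,(k\,n\log n)^{-1/2}.\]
\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian in $V_0$. By equivariance $\E\|M_G(x)\|_F^2=k$ for all $x$. Since $D\geq(m/n)^{n-1}$, there are at most $(Cn)^nk$ pairs in (\ref{net}). By \v Sid\'ak's inequality \cite{Si}, all of them satisfy $|v^TM_G(x)v|\leq t\sqrt k$ with probability at least $(1-e^{-t^2/2})^{(Cn)^nk}$. This is at least $e^{-k}$ for $t=C'\sqrt{n\log n}$. The Gaussian density is at most $1$, so $\{g:\sup\|M_g\|\leq4t\sqrt k\}$ has volume at least $e^{-k}$.
\end{proof}

\subsection{Two squared kernels}
Let $C_j^\nu$ be the Gegenbauer polynomials. The reproducing kernel of $E_j$ is $Z_j(\langle x,y\rangle)$, where $Z_j=\frac{2j+n-2}{n-2}C_j^{n/2-1}$. That of the forms of degree $j$ is given by $C_j^{n/2}=Z_j+Z_{j-2}+\cdots$. Dougall's formula \cite[Theor. 6.8.2]{AAR} reads $(C_d^\nu)^2=\sum_{i=0}^dc_i\,C^\nu_{2d-2i}$, with
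\[c_i=\frac{2d-2i+\nu}{2d-i+\nu}\,\frac{(\nu)_i}{i!}\Big(\frac{(\nu)_{d-i}}{(d-i)!}\Big)^2\frac{(2\nu)_{2d-i}}{(\nu)_{2d-i}}\,\frac{(2d-2i)!}{(2\nu)_{2d-2i}}\ \asymp\ \big((i+1)d\big)^{\nu-1}.\]
Let $\A$ and $\B$ be the integral operators on $\Sp$ with kernels $(C_{d-1}^{n/2})^2/C_{d-1}^{n/2}(1)$ and $Z_d^2/Z_d(1)$. Both fix the constants. For even $j$, the formula shows that they act on $E_j$ by scalars
\begin{equation}\label{eig}
\alpha_j\asymp\Big(\frac{m-j}m\Big)^{n/2}\ \ (j\leq m-2),\qquad
\beta_j\asymp\frac1{j+1}\Big(\frac{m-j+1}m\Big)^{(n-4)/2}\ \ (j\leq m),
\end{equation}
respectively.

\section{A fixed number of variables}

For $x,y\in\Sp$ let $\delta(x,y):=\arccos|\langle x,y\rangle|$, and put
\[w_y(x):=1+m\,\delta(x,y),\qquad U(y,R):=\{x\in\Sp:\ \delta(x,y)\leq R/m\}.\]
If points $y_i$ have mutual distances $\delta\geq1/m$, then at most $Cr^{n-1}$ of them satisfy $w_{y_i}(x)\leq r$. Hence
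\begin{equation}\label{pack}
\sum_{i:\ w_{y_i}(x)\geq r}w_{y_i}(x)^{-n}\,\leq\,C_0/r\qquad(x\in\Sp,\ r\geq1).
\end{equation}
Let $O_i(\theta)$ be the rotation by $\theta$ from $e_n$ towards $e_i$. We use the chart
\[\Phi(z):=O_1(z_1/m)\cdots O_{n-1}(z_{n-1}/m)\,e_n,\qquad z\in\R^{n-1}.\]
It turns a polynomial of degree $k$ into a trigonometric polynomial with frequencies in $[-k/m,k/m]^{n-1}$. Also $w_{e_n}(\Phi(z))\leq1+n|z|$. For fixed $R$ and large $m$, the map $\Phi$ is injective on $\{|z|\leq2R\}$, and the image contains $x$ or $-x$ for each $x\in U(e_n,R)$.

\subsection{Flat spots of a random convex form}
On a cap of radius $R/m$, the Hessian is essentially described by boundedly many parameters.

\begin{lemma}\label{taylor}
Fix $R\geq1$, let $m$ be large, and let $U=U(y,R)$. For each integer $r\geq0$ there is a linear map $T$ of rank at most $n^2(r+1)^{n-1}$, from $V$ to symmetric matrix functions on $U$, such that $Tb=I$ and, for every balanced $f$,
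\[\E\sup\nolimits_U\|Tf\|\leq ne^{4nR},\qquad \E\sup\nolimits_U\|H_f-Tf\|\leq ne^{8nR}\,2^{-r}.\]
\end{lemma}
\begin{proof}
Take $y=e_n$ and $F:=H_f\circ\Phi$. The frequencies of $F$ lie in $[-2,2]^{n-1}$, and $\E\|F(z)\|\leq\E\tr F(z)=n$ for all $z$. By duality, Bernstein's inequality holds for functions with values in a Banach space. For the norm $\E\|\cdot\|$ it gives $\E\|\partial^\alpha F(0)\|\leq2^{|\alpha|}n$. So the part of degree $j$ of the Taylor series of $F$ has expected supremum at most $n(4nR)^j/j!$ on $\{|z|\leq2R\}$. Let $Tf$ be the Taylor polynomial of degree $r$, transferred to $U$ as an even function, and sum over $j$.
\end{proof}

\begin{lemma}\label{wall}
Let $m$ be large and $f$ balanced. For all $y\in\Sp$ and $0<t<1$,
\[\P\big(tI\preceq H_f\preceq t^{-1}I\ \mbox{ on }U(y,1)\big)\,\geq\,1-C\sqrt t.\]
\end{lemma}
\begin{proof}
We may assume $t<1/6$. Use Lemma \ref{taylor} with $R=1$ and $r=\lceil2\log_2(1/t)\rceil$, so that $T$ has rank $k\leq C\log^{n-1}(1/t)$. By Markov's inequality, outside an event of probability $Ct$ we have $\|H_f\|\leq1/t$ and $\|H_f-Tf\|\leq t$ on $U(y,1)$. Since $H_f\succeq0$, the function $Tf$ then lies in $A:=\{F:F\succeq-tI\mbox{ on }U(y,1)\}$.

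Every element of $I+(1-3t)(A-I)$ is $\succeq2tI$. By Lemma \ref{dilate}, $Tf$ lies in this smaller set with probability at least $1-6kt-Ct$. Together with $\|H_f-Tf\|\leq t$, this gives $H_f\succeq tI$.
\end{proof}

\begin{defn}
A form $f$ is $(\epsilon,R)$-flat at $y\in\Sp$ if

{\rm (a)} $\|H_f-I\|\leq\epsilon$ on $U(y,R)$, and

{\rm (b)} $w_y^{-2n}I\preceq H_f\preceq w_y^{2n}I$ on $\Sp\setminus U(y,R)$.
\end{defn}

For large $R$, property (b) is likely but (a) may be very unlikely, so a union bound cannot give both. We use instead that (b) is a convex condition.

\begin{lemma}\label{flat}
Let $0<\epsilon<1$. For every sufficiently large $R$ there is $c>0$ such that, for all large $m$, every balanced $f$ and every $y\in\Sp$,
\[\P\big(f\mbox{ is $(\epsilon,R)$-flat at }y\big)\,\geq\,c.\]
\end{lemma}
\begin{proof}
Let $\{y_i\}$ be a maximal $1/m$-separated set and $s_i:=m\,\delta(y,y_i)$. The caps $U(y_i,1)$ with $s_i\geq R-1$ cover $\Sp\setminus U(y,R)$, and $w_y\geq s_i$ on $U(y_i,1)$. Apply Lemma \ref{wall} to each of them with $t=s_i^{-2n}$. By (\ref{pack}), property (b) fails with probability at most $C\sum s_i^{-n}\leq C'/R$.

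Put $\eta:=\epsilon^2/64$ and take $R\geq2C'/\eta$. In Lemma \ref{taylor} choose $r$, independent of $m$, so that $e(f):=\sup_U\|H_f-Tf\|$ exceeds $\epsilon/4$ with probability at most $\eta/2$. The set
\[\mathcal F:=\{h\in\CC:\ h\mbox{ satisfies (b) and }e(h)\leq\epsilon/4\}\]
is closed and convex, and $\P(f\in\mathcal F)\geq1-\eta$. Let $g$ be $f$ conditioned on $\mathcal F$. It is log-concave, and its mean $b'$ lies in $\mathcal F$.

For $x,v\in\Sp$ the variable $\xi=v^TH_f(x)v$ has mean $1$ and, by (L1), variance at most $1$. Therefore
\[|v^TH_{b'}(x)v-1|=\frac{|\E(\xi-1)1_{f\notin\mathcal F}|}{\P(f\in\mathcal F)}\leq2\sqrt\eta=\frac\epsilon4 .\]
Next, $\E\sup_U\|Tg-Tb'\|\leq4ne^{4nR}$, so this supremum is at most $8ne^{4nR}$ with probability at least $1/2$. The rank of $T$ is bounded independently of $m$. So by Lemma \ref{dilate} the supremum is at most $\epsilon/4$ with probability at least some $c>0$. On that event,
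\[\sup\nolimits_U\|H_g-I\|\,\leq\,e(g)+\epsilon/4+e(b')+\epsilon/4\,\leq\,\epsilon.\qedhere\]
\end{proof}

\subsection{A local defect}
Call $q:\R^{n-1}\to\R$ {\it admissible} if it is a Schwartz function whose Fourier transform is supported in the ball of radius $1/30$. Such functions can be moved to the sphere.

\begin{lemma}\label{transplant}
For large $m$, each admissible $q$ gives a form $Q\in V$ such that

{\rm (a)} $\|H_Q\|\leq C_1w_{e_n}^{-3n}$ on $\Sp$, and $D\,|\int Q\,d\sigma|\leq C_1$;

{\rm (b)} $H_Q(\Phi(z))\to{\rm diag}(\nabla^2q(z),0)$ as $m\to\infty$, locally uniformly in $z$.

\noindent One constant $C_1$ serves for all $q$ in a bounded subset of the Schwartz space.
\end{lemma}
\begin{proof}
Write $x=(x',x_n)$, let $\ell:=\lfloor m/4\rfloor$, and put $F(x):=m^{-1}x_n^{2\ell}\,q(mx_nx')$. Define $H_F$ by (\ref{H}). On $\Sp$, the derivatives of $F$ of order $j\leq2$ are at most
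\[Cm^{j-1}\,|x_n|^{2\ell-2}\,(1+m|x_n||x'|)^{-3n}.\]
Treating $|x_n|\geq1/2$ and $|x_n|<1/2$ separately, we get $\|H_F\|\leq Cw_{e_n}^{-3n}$. Moreover $mF\circ\Phi\to q$ locally in $C^2$. So in (\ref{H}) the middle term tends to ${\rm diag}(\nabla^2q,0)$ and the others tend to $0$.

Now replace $q$ by its Taylor polynomial of degree $\ell$. This turns $F$ into an even polynomial of degree at most $4\ell\leq m$, which defines $Q$. The derivatives of $q$ of order $j$ in unit directions are at most $C\,30^{-j}$, and $4e/30<1/2$. Hence the Taylor remainder and its first two derivatives are $O(2^{-\ell})$ on $\{|z|\leq m\}$. So $\sup\|H_Q-H_F\|$ is exponentially small in $m$, while $w_{e_n}\leq2m$. This proves (b) and the first part of (a). The second part follows from $|Q|\leq\|H_Q\|$ and $\int w_{e_n}^{-3n}d\sigma\leq Cm^{1-n}$.
\end{proof}

The defect is a very small copy of an example of Ahmadi and Parrilo. Rescaling and then using closedness of the SOS cone is a known device; see Reznick \cite{Re} and Bony et al.\ \cite{BBCP}.

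\begin{lemma}\label{defect}
There is a family $(q_\tau)_{0<\tau\leq\tau_0}$ of admissible functions, bounded in the Schwartz space, with the following property. For all $\lambda,A\geq1$ one can choose $\tau$ and $0<\epsilon<1/3$ such that

{\rm (a)} $I+\nabla^2q_\tau\succeq3\epsilon I$ on $\R^{n-1}$;

{\rm (b)} no matrix trigonometric polynomial $L$ with frequencies in $[-\lambda,\lambda]^{n-1}$ satisfies both
\[\|L(z)\|_F^2\leq A(1+|z|)^{2n}\ \ (z\in\R^{n-1}),\qquad\|LL^T-I-\nabla^2q_\tau\|\leq3\epsilon\ \ (|z|\leq1).\]
\end{lemma}
\begin{proof}
By \cite[Theor. 5.1]{AP} some convex bivariate polynomial of degree $6$ is not SOS-convex. View it as a polynomial in $n-1$ variables and add a small multiple of $(1+|z|^2)^3$. By closedness the result $p$ is not SOS-convex, and $\nabla^2p\succeq c(1+|z|)^4I$. Let $p_0,\ldots,p_6$ be its homogeneous parts, so that $\nabla^2p_6\succeq c|z|^4I$. Fix an admissible $\chi=1+O(|z|^7)$. For instance take $1-(1-\chi_0)^7$, where $\chi_0$ is a Schwartz function with $\chi_0(0)=1$ and small Fourier support.

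We first find an admissible $q_0$ such that, after multiplying $p$ by a positive constant,
\begin{equation}\label{q0}
I+\nabla^2q_0=\nabla^2p_6+O(|z|^5),\qquad I+\nabla^2q_0\succeq c\min(1,|z|)^4I.
\end{equation}
Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $[0,1]$ and $\omega=1$ on $[2,\infty)$. Let $u$ be the radial convex function with $u'(r)=r\omega(r)$ that equals $|z|^2/2$ for $|z|\geq2$. Let $\zeta\in C_c^\infty$ equal $1$ on $\{|z|\leq2\}$. Once $p$ is scaled down enough, $h:=u+\zeta p_6-|z|^2/2$ lies in $C_c^\infty$ and satisfies (\ref{q0}).

Approximate $h$ in the Schwartz space by a function with compact Fourier support, and add $\chi$ times the Taylor polynomial of degree $6$ of the error. This gives $\tilde h$ with compact Fourier support and $\|\nabla^2(h-\tilde h)\|\leq c'\min(1,|z|)^5$, where $c'$ is as small as we wish. So $\tilde h$ satisfies (\ref{q0}) too. For large $s$ the function $q_0(z):=s^2\tilde h(z/s)$ is admissible, and (\ref{q0}) holds after replacing $p$ by $s^{-4}p$.

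Now put $q_\tau:=q_0+\chi\sum_{j<6}\tau^{6-j}p_j$. Uniformly in $\tau\leq1$ and $|z|\leq1$,
\begin{equation}\label{qtau}
I+\nabla^2q_\tau(z)\,=\,\tau^4\,(\nabla^2p)(z/\tau)+O(|z|^5).
\end{equation}
The first term on the right is $\succeq c(\tau+|z|)^4I$. So the left side is $\succeq\frac c2\tau^4I$ on a ball around $0$ that does not depend on $\tau$. Outside that ball it is uniformly positive definite for small $\tau$, by (\ref{q0}). Hence (a) holds with $\epsilon:=\tau^5$ for all small $\tau$.

Suppose that $L$ satisfies both conditions in (b). Then $L(z)\prod_i(\sin z_i/z_i)^n$ is bounded and has exponential type at most $\lambda+n$ in each variable. Apply Bernstein's inequality in the Frobenius norm and divide by the scalar factor. The third derivatives of $L$ on the unit ball are then bounded in terms of $n,\lambda,A$ only, whatever the number of columns. Thus $\tau^{-2}L(\tau z)=M(z)+O(\tau)$ for $|z|\leq1$, where $M$ is a matrix polynomial of degree at most $2$. By (\ref{qtau}), $\tau^{-4}(LL^T)(\tau z)=\nabla^2p(z)+O(\tau)$. In particular $\tau^{-2}\|L(\tau z)\|_F$ is bounded, and so $MM^T=\nabla^2p+O(\tau)$ on the unit ball. But $\nabla^2p$ has positive distance from the SOS matrices of degree at most $4$. For small $\tau$ this is a contradiction.
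\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{upper}
Let $n\geq3$ and $\lambda\geq1$. There is $c>0$ such that, for all large $d$,
\[\vol\SC_\lambda^1\,\leq\,e^{-cD}\,\vol\CC^1.\]
\end{theorem}
\begin{proof}
Let $C_1$ be the constant of Lemma \ref{transplant} for the whole family $(q_\tau)$. Put $A:=n^{2n+1}(2+C_0C_1)$, and take $\tau$ and $\epsilon$ from Lemma \ref{defect}. Fix $R\geq\max(n,C_0C_1/\epsilon)$ large enough for Lemma \ref{flat}. Let $Q$ be the form given by $q_\tau$. Take $m$ so large that the error in Lemma \ref{transplant}(b) is at most $\epsilon$ for $|z|\leq2R$.

Choose $y_1,\ldots,y_k\in\Sp$ with mutual distances $\delta>2R/m$ and $k\geq cD$. Let $Q_i$ be a rotated copy of $Q$ centered at $y_i$. By (\ref{pack}),
\begin{equation}\label{tails}
\sum_j\|H_{Q_j}\|\leq C_0C_1\ \mbox{ on }\Sp,\qquad\sum_{j\neq i}\|H_{Q_j}\|\leq\epsilon\ \mbox{ on }U(y_i,R).
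\end{equation}
Write $K=\SC_\lambda$. For $J\subset\{1,\ldots,k\}$ let $Q_J:=\sum_{i\in J}Q_i$, and let $K_J$ be the set of $f\in K$ that are $(\epsilon,R)$-flat at $y_i$ for all $i\in J$.

{\it Each set $K_J+Q_J$ lies in $\CC$.} Let $f\in K_J$, with $J\neq\emptyset$. On $U(y_i,R)$ with $i\in J$, the matrix $H_{f+Q_J}$ is within $3\epsilon$ of a rotated copy of ${\rm diag}(I+\nabla^2q_\tau,1)$. So it is positive semidefinite, by Lemma \ref{defect}(a). At a point $x$ outside these caps, put $w:=\min_{i\in J}w_{y_i}(x)>R$. Then $H_f(x)\succeq w^{-2n}I$, whereas
\[\|H_{Q_J}(x)\|\,\leq\,C_1w^{-2n}\sum_{i\in J}w_{y_i}(x)^{-n}\,\leq\,\epsilon\,w^{-2n}.\]

{\it These sets are pairwise disjoint.} Suppose that $f+Q_J=g+Q_{J'}$, with $f\in K_J$, $g\in K$ and $i\in J\setminus J'$. Rotate so that $y_i=e_n$ and $Q_i=Q$. Since $g\in\SC_\lambda$, we have $H_g=\tilde L\tilde L^T$ on $\Sp$ with $\deg\tilde L\leq\lambda d+2\leq\lambda m$. Let $L$ consist of the first $n-1$ rows of $\tilde L\circ\Phi$. Now $g-f-Q$ is a signed sum of distinct $Q_j$ with $j\neq i$. Flatness of $f$ and (\ref{tails}) give $\|H_g\|\leq(2+C_0C_1)w_{e_n}^{2n}$ on $\Sp$. They also give $\|LL^T-I-\nabla^2q_\tau\|\leq3\epsilon$ for $|z|\leq1$. This contradicts Lemma \ref{defect}(b).

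Put $a:=e^{-C_1}$. Let $f$ have law $\mu_K$, and let $\kappa(f)$ be the number of $y_i$ at which it is flat. Translation by $Q_J$ preserves Lebesgue measure and multiplies the weight $e^{-D\int f}$ by at least $a^{|J|}$. Hence
\[\frac{Z(\CC)}{Z(K)}\,\geq\,\sum_Ja^{|J|}\mu_K(K_J)\,=\,\E(1+a)^{\kappa(f)}\,\geq\,(1+a)^{\E\kappa(f)}.\]
By Lemma \ref{flat}, $\E\kappa(f)\geq ck\geq c'D$.
\end{proof}

\subsection{The lower bound}
We produce SOS-convex forms with a squared kernel, as Fang and Fawzi \cite{FF} do for positive matrix polynomials.

\begin{theorem}\label{lower}
For each $n\geq3$ there is $C$ with $\rho(n,d)\geq e^{-CD}$ for all $d\geq2$.
\end{theorem}
\begin{proof}
Let $k=D-1$. For $g\in V_0$ put $M_g:=m^{-1}\A^{-1}\nabla^2g$, entry by entry, and $|g|_M^2:=\int\|M_g\|_F^2d\sigma$. On $\Sp$ we have $mI+\nabla^2g=m\,\A(I+M_g)$. The kernel of $\A$ is the square of a form of degree $d-1$ in $x$. So if $\sup\|M_g\|\leq1$, then $m|x|^{m-2}I+\nabla^2g$ is an SOS matrix. Adding $m(m-2)|x|^{m-4}xx^T$ shows that $b+g\in\SC$. By Lemma \ref{sidak}, $(\vol_M\SC^1)^{1/k}\geq c/\sqrt k$.

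By (\ref{energy}), at least half of $\CC^1-b$ lies in the ball $\{|g|_H\leq2n\}$. Hence $(\vol_H\CC^1)^{1/k}\leq C/\sqrt k$.

It remains to compare the two volumes. If $g\in E_j$, the entries of $\nabla^2g$ involve only harmonics of degree at most $\min(j+2,m-2)$. So (\ref{norms}) and (\ref{eig}) give
\[|g|_M\,\leq\,C\Big(\frac m{m-j+1}\Big)^{n/2}\Big(\frac mj\Big)^2|g|_H .\]
As $\dim E_j\leq Cm^{n-2}$ and $\sum_{j=1}^m\log(m/j)\leq m$, we get $\vol_M\leq C^k\vol_H$.
\end{proof}

\section{An arbitrary number of variables}

All constants in this section are absolute. We need a bound for large $n$ that is uniform in $d$. A direct use of Urysohn's inequality and (\ref{nck}) would lose a factor $\sqrt{\log d}$, which we avoid by localizing. Let $N:=\binom{n+d-1}d$.

\begin{theorem}\label{largen}
For all $n\geq3$ and $d\geq2$, $\ \rho(n,d)^{1/(D-1)}\leq C\,n^3\log n\,\sqrt{N/D}$.
\end{theorem}
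\begin{proof}
Use the inner product $\langle\cdot,\cdot\rangle_H$, and put $k=D-1$ and $v:=(\vol\SC^1)^{1/k}$. Lemma \ref{sidak} with $M_g=H_g$ gives
\begin{equation}\label{volC}
(\vol\CC^1)^{1/k}\,\geq\,c\,(k\,n\log n)^{-1/2}.
\end{equation}
Let $f$ be uniform on $\SC^1$ and let $G$ be a standard Gaussian in $V_0$. The vector $X:=\sqrt{2\pi e}\,(f-b)/v$ has relative entropy $\frac12(\E|X|_H^2-k)$ with respect to $G$. By Talagrand's inequality \cite{Ta}, some coupling makes $\E|X-G|_H^2$ at most twice this number. For that coupling,
\begin{equation}\label{coupling}
kv\,\leq\,\sqrt{2\pi e}\ \E\langle f,G\rangle_H .
\end{equation}

Let $\ell:=\lceil d/n^2\rceil$. For $y\in\Sp$ write $\cos\theta=\langle x,y\rangle$, and let $\psi_y(x)$ be the multiple of $(\sin\ell\theta/\sin\theta)^n$ with $|\psi_y|_2=1$. It is the restriction of a form of degree $r:=n(\ell-1)\leq d/n$. The set $\Omega_y:=\{\sin\theta\leq16/\ell\}$ satisfies
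\[\sigma(\Omega_y)\leq(16/\ell)^{n-1},\qquad a:=\int_{\Omega_y}\psi_y^2\,d\sigma\geq\tfrac12 .\]
For the second bound, note that $\sin^{2n}(\ell\theta)/\sin^{n+2}\theta$ has integral at least $5^{-n}\ell^{n+1}/2$ over $[\frac1{2\ell},\frac1\ell]$. Over $16/\ell\leq\theta\leq\pi/2$ its integral is at most $(\ell/10)^{n+1}$.

Let $W\subset L^2(\sigma;\R^n)$ be the space of vector-valued forms of degree $d+1+r$, and let $N':=\dim W$. Then $N'\leq nN(1+n/d)^{r+1}\leq3n^2N$. Since $N\leq(d+1)^{n-1}\leq(2n^2\ell)^{n-1}$,
\begin{equation}\label{localdim}
N'\sigma(\Omega_y)\,\leq\,(32n^2)^n.
\end{equation}
Define symmetric operators on $W$ by
\[\langle u,A_y(g)u\rangle=\int_{\Omega_y}u^TH_g\,u\,d\sigma,\qquad\langle u,\Pi_yu\rangle=\int_{\Omega_y}|u|^2d\sigma .\]
As $f$ is SOS-convex, $H_f=\sum u_iu_i^T$ with vector-valued forms $u_i$ of degree $d+1$. Then $\psi_yu_i\in W$, and by Fubini's theorem
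\begin{equation}\label{localize}
a\langle f,G\rangle_H=\int\sum_i\langle\psi_yu_i,A_y(G)\psi_yu_i\rangle\,d\sigma(y)\leq\int\|A_y(G)\|\,\xi_y\,d\sigma(y),
\end{equation}
where $\xi_y:=\int\psi_y^2\tr H_f\,d\sigma$. By (L1), $\E\xi_y^2\leq2n^2$.

Let $(g_i)$ and $(\varphi_j)$ be orthonormal bases of $V_0$ and $W$. By invariance $\sum|\varphi_j(x)|^2=N'$ on $\Sp$. The $H_{g_i}$ are orthonormal, so Bessel's inequality gives
\[\sum_i|A_y(g_i)u|_2^2\,\leq\,\sum_j\int_{\Omega_y}|u|^2|\varphi_j|^2d\sigma\,=\,N'\langle u,\Pi_yu\rangle .\]
Here $0\preceq\Pi_y\preceq I$ and $\tr\Pi_y=N'\sigma(\Omega_y)$. Thus (\ref{nck}) with $p=\lceil n\log n\rceil$ and (\ref{localdim}) yield $\E\|A_y(G)\|^2\leq CN'n\log n$. By (\ref{coupling}), (\ref{localize}) and the Cauchy--Schwarz inequality, $kv\leq Cn^{5/2}\sqrt{N\log n}$. Compare this with (\ref{volC}).
\end{proof}

We can now answer the question of \cite{La}.

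\begin{theorem}\label{main}
There are an absolute constant $c>0$ and constants $C_n$ such that, whenever $n\geq3$, $d\geq2$ and $(n,2d)\neq(3,4)$,
\[e^{-C_nD}\,\leq\,\rho(n,d)\,\leq\,e^{-cD}.\]
Moreover $\rho(n,d)^{1/(D-1)}\leq Cn^{-1/2}\log n$, uniformly in $d\geq2$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower}. The ratio $N/D=\prod_{i=1}^{n-1}\frac{d+i}{2d+i}$ decreases with $d$, and it is $O(n^{-7})$ for $d=7$. So the last claim follows from Theorem \ref{largen} for $d\geq7$, and from (\ref{blek}) for $2\leq d\leq6$.

In particular $\rho(n,d)\leq2^{1-D}$ for all $n$ above an absolute constant. For each of the remaining $n$, Theorem \ref{upper} covers all but finitely many $d$. In the finitely many cases left, $\SC^1$ is a proper closed subset of the convex body $\CC^1$ by \cite[Theor. 5.2]{AP}, so $\rho(n,d)<1$.
\end{proof}

\section{Convex forms and sums of squares}

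Again $n$ is fixed. We first show that a typical convex form varies little over the sphere.

\begin{lemma}\label{round}
Let $f$ have law $\mu_\CC$. With probability tending to $1$ as $m\to\infty$, one has $m^{-1/10}\leq f\leq\log^2m$ on $\Sp$.
\end{lemma}
\begin{proof}
The upper bound follows from (L1), (\ref{net}) and a union bound.

Next fix $r:=12n$ distinct points $z_j$ in the unit ball of $\R^{n-1}$. Put $x_j:=\Phi(z_j)$ and $Y(f):=(\tr H_f(x_j))_{j\leq r}$. We claim that the density of $Y(f)$ is bounded uniformly for large $m$.

The functions $|\xi|^2e^{i\langle\xi,z_j\rangle}$ are linearly independent on any ball. So there are admissible $q_1,\ldots,q_r$ such that the matrix $(\Delta q_i(z_j))$ is invertible and $\sum_i\|\nabla^2q_i\|\leq1/4$ everywhere. Let $Q_i$ be the corresponding forms. Take $R$ large, and let $\mathcal F$ be the set of forms that are $(1/4,R)$-flat at $e_n$. By Lemma \ref{transplant}, $\mathcal F+\sum s_iQ_i\subset\CC$ for all $s\in[-1,1]^r$, and these translations change the density of $\mu_\CC$ by a bounded factor. Averaging over $s$ gives, for every $\theta\in\R^r$,
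\[{\rm Var}\,\langle\theta,Y(f)\rangle\,\geq\,c\,\mu_\CC(\mathcal F)\sum_i\langle\theta,Y(Q_i)\rangle^2\,\geq\,c'|\theta|^2 .\]
The last step uses Lemmas \ref{flat} and \ref{transplant}(b). Now (L2) proves the claim. Hence for every rotation $O$,
\begin{equation}\label{small}
\P\big(\tr H_f(Ox_j)\leq m^{-1/12}\mbox{ for all }j\big)\,\leq\,Cm^{-n}.
\end{equation}

Suppose that $f\leq M:=\log^2m$ on $\Sp$ and that $f(y)<m^{-1/10}$ for some $y\in\Sp$. The function $f^{1/m}$ is the gauge of the convex set $\{f\leq1\}$. It is thus a seminorm, with gradient of length at most $M^{1/m}$. For $\phi:=\log(M/f)$ this says that
\[1+m^{-2}|\nabla_\Sp\phi|^2\,\leq\,e^{2\phi/m}.\]
So $|\nabla_\Sp\phi|^2\leq4m\phi$ where $\phi\leq m/2$, and $\min(\phi,m/2)^{1/2}$ is $\sqrt m$-Lipschitz. For large $m$ it follows that $f\leq m^{-1/11}$ within distance $2/\sqrt m$ of $y$.

Let $\Omega$ be the cap of radius $1/\sqrt m$ around $y$. Integrate the last identity in (\ref{trace}) against a nonnegative cutoff that equals $1$ on $\Omega$, is supported in the doubled cap, and has Laplacian $O(m)$. This shows that $\tr H_f$ has average at most $Cm^{-1/11}$ on $\Omega$. The rotations $O$ with all $Ox_j\in\Omega$ have Haar measure at least $c\,\sigma(\Omega)$. By Markov's inequality, those among them for which the event in (\ref{small}) fails have measure $o(\sigma(\Omega))$. So by Fubini's theorem and (\ref{small}), our supposition has probability at most $Cm^{-n}/\sigma(\Omega)$. This tends to $0$.
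\end{proof}

\begin{theorem}\label{sos}
Fix $n$, and let $f$ be uniform on $\CC^1$.

{\rm (a)} If $3\leq n\leq5$, then $\P(f\in\Sigma)\to1$ as $d\to\infty$.

{\rm (b)} If $n\geq11$, then $\P(f\in\Sigma)\leq\exp(-c\,d^{\,n-2}\log d)$ for large $d$.
\end{theorem}
\begin{proof}
Let $(u_i)$ be an orthonormal basis of $E_d$, so that $\sum u_i^2=\dim E_d$ on $\Sp$. For $h\in V$ let $\Gamma(h)$ be the matrix $(\int hu_iu_j\,d\sigma)$. By the definition of $\B$,
\[\sum_{i,j}\Gamma(h)_{ij}\,u_iu_j=(\dim E_d)\,\B h,\qquad\tr\Gamma(h)^2=(\dim E_d)\,\langle h,\B h\rangle,\]
with the inner product of $L^2(\sigma)$. So $\|g\|_*:=\|\Gamma(\B^{-1}g)\|$ is a norm on $V$, and
\begin{equation}\label{star}
\|g\|_*\,b\pm g\in\Sigma,\qquad\sup\nolimits_\Sp|g|\leq\|g\|_*\leq m^C|g|_2 .
\end{equation}
If $h$ is a centered Gaussian in $V$ with invariant law, then $\E\,\Gamma(h)^2$ is a scalar matrix by Schur's lemma. Hence (\ref{nck}), with $p$ of order $\log m$, gives
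\begin{equation}\label{gamma}
\E\|\Gamma(h)\|\,\leq\,C\big(\log m\cdot\E\langle h,\B h\rangle\big)^{1/2}.
\end{equation}

(a) Since $\Sigma$ is a cone, we may let $f$ have law $\mu_\CC$. Write $f=\sum f_j$ with $f_j\in E_j$, and let $f^+$ be the sum over $j>m^{3/4}$. This is a centered log-concave vector. By (L4), (\ref{gamma}), (\ref{norms}) and (\ref{energy}),
\[(\E\|f^+\|_*)^2\,\leq\,(\log m)^C\sum_{j>m^{3/4}}\frac{\E|f_j|_2^2}{\beta_j}\,\leq\,(\log m)^{C'}\max_{j>m^{3/4}}\frac{m^2}{j^4\beta_j}.\]
By (\ref{eig}) the last ratio is $O(m^{-1/4})$ for $j\leq d$. As $n\leq5$, it is $O(m^{-1/2})$ for $j>d$. Put $t:=m^{-1/10}/4$ and $M:=\log^2m$. With probability tending to $1$ we have $\|f^+\|_*\leq t$ and the bounds of Lemma \ref{round}. Assume both.

Then $g:=f-f^+-2tb$ is an even polynomial of degree at most $m^{3/4}$ on $\Sp$, with values in $[t,M]$. Let $s$ be the Taylor polynomial of $\sqrt{1-u}$ of degree $\ell:=\lfloor m^{1/5}\rfloor$. Its error on $[0,1]$ is at most $u^{\ell}$. The even polynomial $h:=\sqrt M\,s(1-g/M)$ has degree at most $m^{19/20}\leq d$ on $\Sp$, so $h^2\in\Sigma$. Also $|g-h^2|\leq3Me^{-\ell t/M}$, which is smaller than any power of $1/m$. By (\ref{star}), $\|g-h^2\|_*\leq t$ for large $m$. Therefore
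\[f\,=\,h^2+(tb+g-h^2)+(tb+f^+)\,\in\,\Sigma.\]

(b) We use $L^2(\sigma)$ volumes. Let $\pi$ be the projection on $E_m$, let $k:=\dim E_m\asymp m^{n-2}$, and let $h$ be an isotropic Gaussian in $E_m$ with $\E|h|_2^2=1$. If $p$ is a form of degree $d$, only its component in $E_d$ contributes to $\int hp^2d\sigma$. Hence $\langle h,g\rangle\leq\|\Gamma(h)\|$ for all $g\in\Sigma^1$. Urysohn's inequality, used as in \cite{Bl1}, and (\ref{gamma}) give
\[(\vol\pi\Sigma^1)^{1/k}\,\leq\,C\sqrt{\beta_m\log m/k}.\]

Let $K:=\CC^1-b$. By (\ref{norms}) and invariance, $\E\|H_h(x)\|_F^2\leq Cm^2$ for all $x$. So by (\ref{net}), $\sup\|H_h\|\leq Cm\sqrt{\log m}$ with probability at least $1/2$. The density of $h$ is at most $k^{k/2}$, and thus
\[\vol(K\cap E_m)^{1/k}\,\geq\,c\big/\big(m\sqrt{k\log m}\big).\]
Put $K_0:=K\cap\ker\pi$. By convexity $K\supset(1-\frac1m)K_0+\frac1m(K\cap E_m)$. Since $D/m\leq Ck$, this gives $\vol K\geq(c/m)^k\vol K_0\,\vol(K\cap E_m)$. By (L3) the density of $\pi f$ is at most $e^k\vol K_0/\vol K$. Finally $\beta_m\asymp m^{1-n/2}$, so
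\[\P(f\in\Sigma)\,\leq\,(Cm)^k\,\frac{\vol\pi\Sigma^1}{\vol(K\cap E_m)}\,\leq\,\big(C\,m^{(10-n)/4}\log m\big)^k.\qedhere\]
\end{proof}

In case (b), the extension of Jensen's inequality in \cite{La} fails for almost all convex forms.

\begin{corollary}
Fix $n\geq11$, and let $f$ be uniform on $\CC^1$. With probability tending to $1$ as $d\to\infty$, there is a linear functional $\Lambda$ on the polynomials of degree at most $2d$ that is nonnegative on squares and satisfies
\[\Lambda(1)=1,\qquad\Lambda(f)<f(\Lambda(x_1),\ldots,\Lambda(x_n)).\]
\end{corollary}
\begin{proof}
If $f\notin\Sigma$, separate it from the closed cone of SOS polynomials of degree at most $2d$, so that $\Lambda(f)<0$. Average $\Lambda$ under $x\mapsto-x$, add the evaluation at $0$, and normalize. Then $\Lambda(x_i)=0$ for all $i$, and $\Lambda(f)<0=f(0)$.
\end{proof}

\section{Conclusion}
Measured by volume, SOS-convex forms are either all of the convex forms or an exponentially small part of them. With a fixed number $n\geq3$ of variables, certificates whose degree is linear in $d$ do not change this. The obstruction lies in the Hessian at scale $1/d$. In at most five variables it is present even though almost all convex forms of high degree are SOS.

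We have not decided whether a typical convex form of high degree is SOS when $6\leq n\leq10$. The proof of Theorem \ref{sos} suggests that this depends on the size of its highest harmonics, for which our upper and lower bounds do not match. We also do not know whether $D^{-1}\log\rho(n,d)$ converges as $d\to\infty$, and we have made no attempt to estimate the constant $c$ in Theorem \ref{main}.

\end{document}
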